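# OAK: Optimal Allocation of Knots among the Design Points in Expected Polynomial Time under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Knot selection methods for regression splines, from stepwise search to AKORN (Madhow et al., 2025), avoid computing the knots that actually minimize the residual sum of squares. We show that the noise in the regression model makes this computation tractable. Fix a degree $k$, and suppose that a function bounded by $B$ is observed in Gaussian noise of variance $\sigma^2$ at points of $[0,1]$ at least $\Delta$ apart. Our algorithm OAK finds the exactly optimal knots, for every number of knots, among all design points but the outermost $k$ on each side. Its expected number of real arithmetic operations is polynomial in $1/\Delta$ and $B/\sigma$. For linear splines, the same holds with knots anywhere on the real line. For higher degrees and real knots, provided each piece contains $k+1$ observations, we compute the global optimum with high probability, in time polynomial in the number of digits requested. We also prove that the existing functional pruning recursion for penalized linear splines runs in expected polynomial time, uniformly over all ground truths.

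## 1. Introduction

A regression spline is easy to fit once its knots are known. All of the difficulty lies in placing them. Suppose we observe

$$y_i=f(x_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1}$$

with independent $\mathcal N(0,\sigma^2)$ errors. The natural choice of $K$ knots is the one with the smallest residual sum of squares. This estimator goes back at least to Hudson (1966) and de Boor & Rice (1968), and its statistical theory is well developed (Birgé & Massart, 2001; Shen et al., 2022).

Computing it is another matter. Continuity couples all the pieces of a spline, and the known exact algorithms have only exponential bounds in $K$. Much of the literature therefore studies substitutes: greedy search (Friedman, 1991), convex relaxation (Tibshirani, 2014), and most recently AKORN, which reads knots off the restarts of an online learner. Madhow et al. (2025) prove that AKORN's linear spline attains a near-optimal rate. Their analysis passes through discontinuous fits, and they identify restoring smoothness as the main obstacle at higher degrees.

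Can we simply compute the best knots? We show that under model (1) we can. The ground truth needs no smoothness or sparsity, and the knots need not be statistically identifiable. For fixed degree, bounded $f$ and polynomially separated design points, we obtain the following.

1. **Knots at design points.** OAK returns the least-squares optimal knots for every $K$, under the convention that the two end pieces contain $k+1$ observations. It has no tuning parameter and is correct on every input. Every moment of its running time is polynomial in $n$ and the signal-to-noise ratio.

2. **Linear splines with real knots.** The same guarantee holds with unrestricted knots. Equivalently, OAK trains a univariate one-hidden-layer ReLU network with an affine skip connection to global optimality, at every width.

3. **Higher degrees with real knots.** If each piece must contain $k+1$ observations, a second algorithm, ZOOM, finds $L$ digits of the global optimum with probability $1-\delta$. Its time is also polynomial in $L$ and $1/\delta$.

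4. **The recursion used in practice.** Troeng & Fält (2018) ask whether exact dynamic programming for linear splines, also developed by Fearnhead et al. (2019), takes polynomial time. For the penalized problem under (1), we show that it does in expectation whenever the penalty is at most polynomial in $n$ times $\sigma^2$. This bound does not depend on $f$.

### 1.1. Key Techniques and Other Contributions

1. We prove an isolation lemma for least squares: with high probability, few supports are nearly optimal. It needs no lower bound on the nonzero coefficients.

2. We deduce that few supports are optimal anywhere on a bounded, low-dimensional slice through the data. The knots on one side of a cut see the other side only through such a slice.

3. The argument applies beyond splines. It solves best subset selection for every polynomially conditioned design whose Gram matrix can be recursively split along cuts of bounded rank. Without noise, this problem is NP-hard even for rank one.

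## 2. Related Work

Discontinuous piecewise polynomials can be fitted exactly by dynamic programming (Bellman, 1961). For continuous linear splines, Troeng & Fält (2018) and Fearnhead et al. (2019) carry the fitted value at the last knot as a state, and discard knot sets that are optimal for no state. Their lists are short in experiments, but have not been bounded polynomially. For real knots, the exact methods of Hudson (1966) and Arora et al. (2018) are exponential in $K$. Aronov et al. (2006) give an approximation scheme for polylines whose cost is polynomial in the inverse accuracy. Local optimization of the knots suffers from many stationary points (Jupp, 1978).

For subset selection, Das & Kempe (2008) give an exact algorithm for tree-structured covariances and an approximation scheme for banded ones. Bhathena et al. (2026) give an exact parametric dynamic program for sparse Gram matrices, with a cost that depends on treewidth, volume growth and a margin parameter. OAK belongs to this family of pruned dynamic programs. Our contribution is a bound on its lists that assumes no margin.

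Our viewpoint is that of smoothed analysis (Spielman & Teng, 2004), with the perturbation supplied by the statistical model. Beier & Vöcking (2006) and Röglin & Teng (2009) bound near-ties for random linear objectives over integer points. Moitra & O'Donnell (2012) and Brunsch & Röglin (2015) count Pareto optima using triangular systems of witnesses. We borrow that triangular structure. These arguments use the fact that distinct solutions are a unit apart, whereas two splines with different knots can be arbitrarily close.

ZOOM rests on a quantitative form of generic quadratic growth, which is known qualitatively (Drusvyatskiy et al., 2016). Our proof of it uses a change of variables in the style of the Alexandrov–Bakelman–Pucci estimate.

## 3. Problem Setup

Fix $k\ge1$. A spline of degree $k$ with knots $\tau_1,\dots,\tau_K$ is a function

$$s(x)=P(x)+\sum_{l=1}^K c_l(x-\tau_l)_+^k,\qquad \deg P\le k.$$

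We minimize $\sum_i(y_i-s(x_i))^2$ over splines with at most $K$ knots, in three settings.

* **Design knots.** The knots lie in $\{x_{k+1},\dots,x_{n-k}\}$. For $k=1$, these are all the interior design points.
* **Free knots.** The knots are arbitrary real numbers.
* **Separated free knots.** For some $K'\le K$, there are indices $0=i_0<\dots<i_{K'+1}=n$ with $i_{l+1}-i_l\ge k+1$, and the knots satisfy $\tau_l\in[x_{i_l},x_{i_l+1}]$ for $1\le l\le K'$.

OAK solves a more general problem. Let $X\in\mathbb R^{n\times p}$, $p\ge2$, have linearly independent columns $X_j$.

**Definition 3.1.** A *decomposition of width $r$* is a rooted binary tree whose leaves are the $p$ columns, such that $\operatorname{rank}(X_A^TX_{A^c})\le r$ for every internal node $A$. We identify a node with the set of leaves below it.

**Definition 3.2.** A *constraint system of size $Q$* assigns to each internal node $A$ a family $\mathfrak C_A$ of at most $Q$ nonempty closed subsets of $\mathbb R^A$, with two properties.

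1. Membership in each set depends only on the signs of the coordinates, and can be tested in time polynomial in $p$.
2. If $A'$ is an internal child of $A$, then fixing the coordinates in $A\setminus A'$ of a set in $\mathfrak C_A$ gives either the empty set or a set in $\mathfrak C_{A'}$.

Each of these sets is a closed cone, so it contains $0$. The task is to minimize $\|y-X\beta\|$ over each set in the root's family. For best subset selection, $\mathfrak C_A$ consists of the sets $\{\|\alpha\|_0\le K\}$ for $0\le K\le p$.

### 3.1. Additional assumptions

We assume that $n\ge2k+2$, that $0\le x_1<\dots<x_n\le1$, and that consecutive points are at least $\Delta$ apart. Thus $n\le 2/\Delta$, and $\Delta=1/n$ for the design $x_i=i/n$. Except in Theorem 5.3, the spline results assume $|f(x_i)|\le B$.

Running time counts arithmetic operations, square roots and comparisons on real numbers.

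### 3.2. Additional Notation

Write $\theta=\mathbb Ey$, and let $P_S$ project onto the span of $X_S$. Let $D_j\in\operatorname{span}X$ be the dual vectors, so that $\langle D_j,X\beta\rangle=\beta_j$. Set

$$\kappa=\max_j\|X_j\|\,\|D_j\|\ge1.$$

Since $1/\|D_j\|$ is the distance from $X_j$ to the span of the other columns, $\kappa^2$ is the largest variance inflation factor. Deleting columns does not increase it.

We write $\operatorname{poly}_{a,b}(u,v)$ for a quantity at most $C(1+u+v)^C$, where $C$ depends only on $a$ and $b$.

## 4. OAK and ZOOM

### 4.1. OAK

The columns outside a node $A$ influence the fit on $A$ only through the subspace

$$L_A=P_{A^c}(\operatorname{span}X_A),\qquad \dim L_A\le r.$$

Define the space of *contexts* $\mathcal V_A=(I-P_{A^c})y+L_A$. For $S\subseteq A$, let $\alpha_S(v)\in\mathbb R^A$ be the least-squares coefficients of $v$ on $X_S$, padded with zeros. Let $q_S(v)=\|v-P_Sv\|^2$.

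**Algorithm 1 (OAK).**

1. Give each leaf $j$ the list $\{\emptyset,\{j\}\}$.
2. Visit the internal nodes $A$ from the bottom up. The *candidates* at $A$ are all unions of one set from each child's list. Keep a candidate $S$ in the list $\mathcal L_A$ if there are $v\in\mathcal V_A$ and $\mathcal C\in\mathfrak C_A$ such that
   * $\alpha_S(v)\in\mathcal C$, and its support is exactly $S$;
   * $q_S(v)\le\|y\|^2$;
   * $q_S(v)\le q_{S'}(v)$ for every candidate $S'$ with $\alpha_{S'}(v)\in\mathcal C$.
3. For each constraint $\mathcal C$ at the root, return the best feasible fit $\alpha_S(y)$ from the root's list.

We use one result from real algebraic geometry.

**Fact 4.1** (Basu et al., 2006, Chapter 13). *For a fixed number of variables and a fixed degree, the sign vectors realized by $N$ real polynomials can be listed in $\operatorname{poly}(N)$ operations.*

The tests in step 2 depend only on the signs of affine and quadratic functions of at most $r$ variables. So the work at a node is polynomial in $n$, $Q$ and the lengths of its children's lists.

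### 4.2. ZOOM

For real knots and $k\ge2$, the fit is no longer a projection onto one of finitely many subspaces. ZOOM instead maintains a ball around the optimal fitted vector and repeatedly halves its radius.

**Algorithm 2 (ZOOM).** The inputs are $y$, $K$, $L$, $\delta$ and the ratio $B/\sigma$.

1. Set $\gamma=\delta/\big(n(3+B^2/\sigma^2)\big)$, $\bar\theta=0$ and $\rho=\|y\|$.
2. Repeat $L$ times: replace $\bar\theta$ by the fitted values of $\texttt{Refine}(\bar\theta,\rho,\gamma)$, and halve $\rho$.
3. Return the last spline.

$\texttt{Refine}$ is a shortest-path computation on a graph whose size does not depend on $\rho$. It is given in Appendix D.

### 4.3. Functional pruning

Let $k=1$, and fix a penalty $\lambda>0$ per knot. Let $V_t(\phi)$ be the least penalized cost of fitting $y_1,\dots,y_t$ by a linear spline with design knots and $s(x_t)=\phi$. It is a minimum of quadratics in $\phi$, one for each knot set. Let $N_t$ be the number of knot sets that attain this minimum on an interval of positive length.

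The recursion of Troeng & Fält (2018) and Fearnhead et al. (2019) conditions on the last knot. It obtains $V_t$ as the lower envelope of at most $1+\sum_{u<t}N_u$ quadratics. Its running time is therefore polynomial in $n$ and $\max_tN_t$.

## 5. Theoretical Results

We begin with the general guarantee.

**Theorem 5.1** (Best subset selection). *Suppose we are given a decomposition of $X$ of width $r$ and a constraint system of size $Q$. For every $y$, OAK returns an exact minimizer for each root constraint. If $y\sim\mathcal N(\theta,\sigma^2I)$ for any $\theta\in\mathbb R^n$, its running time $\mathsf T$ satisfies*

$$\mathbb E\,\mathsf T^m\le\operatorname{poly}_{r,m}\big(n,Q,\kappa,\|\theta\|/\sigma\big)\qquad\text{for every integer }m\ge1.$$

For example, a Gram matrix of bandwidth $r$ has width $r$, using the tree whose internal nodes are the prefixes of the column order. Spline bases also have bounded width, which gives our main result.

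**Theorem 5.2** (Optimal knots). *Under model (1) and the assumptions of Section 3.1, OAK computes an exact least-squares spline with at most $K$ knots, simultaneously for all $K$, in each of these settings:*

1. *design knots, for any fixed degree $k$;*
2. *free knots, for $k=1$.*

*In both, $\mathbb E\,\mathsf T^m\le\operatorname{poly}_{k,m}(1/\Delta,B/\sigma)$ for every integer $m\ge1$.*

The exponent does not depend on $K$. Since all $K$ are solved at once, we also obtain the exact minimizer of the residual sum of squares plus any nondecreasing penalty on $K$. This includes BIC and the penalties of Birgé & Massart (2001).

**Theorem 5.3** (Functional pruning). *Under model (1), for every $f$, every $\lambda>0$, every $t\le n$ and every integer $m\ge1$,*

$$\mathbb EN_t^m\le\operatorname{poly}_m(1/\Delta,\lambda/\sigma^2).$$

*A bound of the same form holds for the moments of the running time of the recursion in Section 4.3. If $x_i=i/n$, then*

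$$\mathbb EN_t\le 3+96\,n^4\big(2+\sqrt\lambda/\sigma\big).$$

**Theorem 5.4** (Real knots of any degree). *Under model (1) and the assumptions of Section 3.1, fix $K$, an integer $L\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$, the problem with separated free knots has a unique optimal fitted vector $\hat\theta$, and ZOOM returns a feasible spline whose fitted vector $\bar\theta$ satisfies*

$$\|\bar\theta-\hat\theta\|\le2^{-L}\|y\|,\qquad \|y-\bar\theta\|^2\le\|y-\hat\theta\|^2+4^{-L}\|y\|^2,$$

*using $\operatorname{poly}_k(1/\Delta,B/\sigma,1/\delta,L)$ operations.*

A standard reduction shows that the noise is essential in Theorem 5.1.

**Proposition 5.5.** *For worst-case $y$, best subset selection is NP-hard even with width $1$ and $\kappa\le\sqrt2$.*

*Proof.* Take a Subset Sum instance with weights scaled to $a\in(0,1]^p$ and target $b$. Let $X$ be $I_p$ with the row $a^T$ appended, and let $y=(1,\dots,1,b)$. Then $X^TX=I+aa^T$, so every cut has rank at most one, and $\kappa\le\sqrt2$. The residual sum of squares on $S$ is

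$$p-|S|+\frac{(\sum_{j\in S}a_j-b)^2}{1+\|a_S\|^2}.$$

Its minimum over $|S|\le K$ equals $p-K$ exactly when some $K$ weights sum to $b$. ∎

## 6. Proof Sketches

### 6.1. Proof Sketch of Theorems 5.1–5.3

Suppose many supports are nearly optimal. Then we can extract $q+1$ of them, and $q$ coordinates, that form a staircase: the $a$th support contains the $a$th coordinate and none of the later ones.

Moving $y$ along $D_j$ changes the relative cost of a fit by an amount proportional to $\beta_j$. So the near-ties confine $q$ Gaussian coordinates, one after another, to short windows. The windows would be long if the staircase coefficients were tiny. But a least-squares fit is stationary, so pushing a coefficient away from zero costs only a second-order amount. Near-ties within $\eta$ therefore give windows of length of order $\sqrt\eta$, and have probability of order $\eta^{q/2}$ (Lemma A.1).

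A bounded $r$-dimensional set of contexts has a sufficiently fine net of size of order $\eta^{-r}$. Taking $q$ to be a large constant pays for the union bound, and controls every moment of the list length (Lemma A.3). Appendices B and C apply this to the two algorithms.

### 6.2. Proof Sketch of Theorem 5.4

With probability $1-\delta$, the objective grows at least like $\gamma\|u-\hat\theta\|^2$ over the whole feasible set. To halve the radius $\rho$, it then suffices to optimize within $\gamma\rho^2/4$.

Naive rounding would require a grid of mesh proportional to $\rho^2$, whose size grows as $\rho$ shrinks. However, the linear part of the objective around the current fit is a sum over knots, so it can be accounted for without rounding. Only the quadratic part is rounded, and for that a mesh proportional to $\rho$ is enough.

## 7. Conclusion and Future Work

Under the usual Gaussian model, the optimal design knots of any fixed degree, and the optimal free knots of a linear spline, can be found in expected polynomial time.

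These are complexity results. The exponents are large, we report no experiments, and we do not claim that OAK is as fast as AKORN. We do not settle the worst-case complexity for splines. Natural next steps are to remove the separation condition for real knots when $k\ge2$, to remove the dependence on $\Delta$, and to find the true order of $\mathbb EN_t$.

## A. Counting Nearly Optimal Supports

In this appendix, $y\sim\mathcal N(\mu,\sigma^2I_n)$ for an arbitrary $\mu$. Let $g:\mathbb R^p\to[0,\infty]$ depend only on the signs of its argument and be finite somewhere. Put

$$F_v(\beta)=\|v-X\beta\|^2+g(\beta).$$

Call $\beta$ *$\eta$-optimal at $v$* if $F_v(\beta)\le\inf F_v+\eta$. Call it *$\eta$-stable* if also $\|P_S(v-X\beta)\|^2\le\eta$, where $S$ is its support.

A minimizer is $0$-stable. Indeed, the vectors with its sign pattern form an open subset of $\mathbb R^S$ on which $g$ is constant, so it is the least-squares fit on its support.

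The events in the next lemma are semialgebraic, and hence measurable.

**Lemma A.1** (Isolation). *Let $\eta>0$.*

*(a) For each integer $q\ge1$, the probability that the $\eta$-stable vectors at $y$ have more than $qp^q$ distinct supports is at most $(2p\kappa\sqrt\eta/\sigma)^q$.*

*(b) Fix $j$ and $u>0$. The probability that there are $\eta$-optimal vectors $\beta^0,\beta^1$ at $y$ with $\beta^0_j=0$ and $|\beta_j^1|\,\|X_j\|\ge u$ is at most $\kappa\eta/(u\sigma)$.*

*Proof.* **Step 1: a staircase.** Define $b_0=0$ and $b_q=1+pb_{q-1}$, so that $b_q\le qp^q$. We claim that any family of more than $b_q$ subsets of $[p]$ has members $S_0,\dots,S_q$ for which there are distinct indices $j_1,\dots,j_q$ with

$$j_a\in S_a,\qquad j_a\notin S_b\quad\text{for }b<a. \tag{2}$$

This is trivial for $q=0$. For $q\ge1$, let $U$ be the union of the family. Every member other than $U$ omits an element of $U$, and there are more than $pb_{q-1}$ such members. So some $j_q\in U$ is omitted by more than $b_{q-1}$ members. Choose $S_q\ni j_q$, and apply induction to the members that omit $j_q$.

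**Step 2: a set that does not depend on $q$ of the noise coordinates.** Fix the tuple $J=(j_1,\dots,j_q)$ and write

$$y=y^\perp+\sum_{a=1}^qt_aD_{j_a},$$

where $y^\perp$ is orthogonal to every $D_{j_a}$. The vector $t$ is independent of $y^\perp$. By Hadamard's inequality, its density is at most

$$\prod_{a=1}^q\frac{\|D_{j_a}\|}{\sqrt{2\pi}\,\sigma}. \tag{3}$$

Condition on $y^\perp$, and set $H_t(\beta)=F_y(\beta)-\|y\|^2$. Then

$$H_t(\beta)=H_0(\beta)-2\sum_at_a\beta_{j_a}.$$

Define

$$m_0=\inf\{H_0(\beta):\beta_J=0\},\qquad Z=\{t'\in\mathbb R^q:\inf H_{t'}\ge m_0-\eta\}.$$

Both depend only on $y^\perp$, and $\inf H_t\le m_0$.

Suppose that $\eta$-stable vectors $\beta^0,\dots,\beta^q$ have supports satisfying (2). Since $\beta^0_J=0$, we have $m_0\le H_t(\beta^0)\le\inf H_t+\eta$. Thus $m_0$ is finite and $t\in Z$. Also, $H_t(\beta^a)\le m_0+\eta$ for each $a$.

**Step 3: short windows.** Fix $a\ge1$. Write $j=j_a$ and $e=\operatorname{sign}\beta^a_j$. Obtain $\tilde\beta$ from $\beta^a$ by adding $e\sqrt\eta/\|X_j\|$ to coordinate $j$. The signs do not change. Stability gives $|\langle y-X\beta^a,X_j\rangle|\le\sqrt\eta\,\|X_j\|$, so

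$$H_t(\tilde\beta)\le H_t(\beta^a)+2\eta+\eta\le m_0+4\eta.$$

Let $t'\in Z$ agree with $t$ in its first $a-1$ coordinates. Since $\tilde\beta_{j_b}=0$ for $b>a$,

$$m_0-\eta\le H_{t'}(\tilde\beta)=H_t(\tilde\beta)-2(t'_a-t_a)\tilde\beta_j.$$

Using $|\tilde\beta_j|\ge\sqrt\eta/\|X_j\|$, we obtain

$$e\,(t'_a-t_a)\le w_a:=\tfrac52\sqrt\eta\,\|X_{j_a}\|.$$

So $t_a$ belongs to the set $\{t'_a:t'\in Z,\ t'_b=t_b\text{ for }b<a\}$ and is within $w_a$ of its supremum or its infimum. This confines $t_a$ to a set of length at most $2w_a$ determined by $y^\perp$ and $t_1,\dots,t_{a-1}$.

By Fubini's theorem, $t$ lies in a set of volume at most $\prod_a2w_a$ determined by $y^\perp$. By (3) and $5/\sqrt{2\pi}<2$, this has probability at most $(2\kappa\sqrt\eta/\sigma)^q$. A union bound over at most $p^q$ tuples proves (a).

For (b), take $q=1$ and use $\beta^1$ itself in place of $\tilde\beta$, so that stability is not needed. The same calculation gives $w_1=\eta\|X_j\|/u$. The probability is at most $2w_1\|D_j\|/(\sqrt{2\pi}\sigma)\le\kappa\eta/(u\sigma)$. ∎

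**Lemma A.2.** *If $\beta$ minimizes $F_v$, $F_v(\beta)\le R^2$ and $\|v-v'\|\le h\le R$, then $\beta$ is $4hR$-stable at $v'$.*

*Proof.* Since $g\ge0$, the map $v\mapsto\sqrt{F_v(\beta')}$ is $1$-Lipschitz whenever $g(\beta')$ is finite. With $a=\sqrt{F_v(\beta)}$, it follows that

$$F_{v'}(\beta)-\inf F_{v'}\le(a+h)^2-(a-h)_+^2\le4hR.$$

Moreover, $P_S(v-X\beta)=0$, so $\|P_S(v'-X\beta)\|^2\le h^2\le4hR$. ∎

**Lemma A.3** (Slices). *Let $L$ be a fixed subspace of dimension at most $r$, let $R\ge\sigma$, and put $\xi=1+\|y-\mu\|/(\sigma\sqrt n)$. Let $N$ count the supports of those $\beta$ for which some $z\in L$ satisfies*

$$\|z\|\le\xi R,\qquad F_{y-z}(\beta)=\inf F_{y-z}\le\xi^2R^2.$$

*Then $\mathbb EN^m\le\operatorname{poly}_{r,m}(\Lambda)$ for every integer $m\ge1$, where $\Lambda=p\kappa R/\sigma$.*

*Proof.* Let $q=4r(m+1)+1$. For $s\ge1$, set $h=R/(s^3\Lambda^2)$ and $\eta=4hsR$, so that $2p\kappa\sqrt\eta/\sigma=4/s$. The ball of radius $sR$ in $L$ has a deterministic $h$-net of size at most $(3s^4\Lambda^2)^r$.

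If $\xi\le s$, Lemma A.2 shows that each vector counted by $N$ is $\eta$-stable at $y-z'$ for some net point $z'$. Apply Lemma A.1(a) at every net point. With $a_s=qp^q(3s^4\Lambda^2)^r$, this gives

$$\Pr[N>a_s]\le(3s^4\Lambda^2)^r(4/s)^q+s^{-q}\,\mathbb E\xi^q.$$

The moment $\mathbb E\xi^q$ is bounded in terms of $q$ alone. Hence

$$\mathbb EN^m\le a_1^m+\sum_{i\ge0}a_{2^{i+1}}^m\Pr[N>a_{2^i}]\le C_{r,m}\,p^{qm}\Lambda^{2r(m+1)}\sum_{i\ge0}2^{-i}.$$

Finally, $p\le\Lambda$. ∎

## B. Proofs for OAK

### B.1. Correctness

Call $S$ *live* at an internal node $A$ if it is the support of a minimizer $\alpha$ of $\|v-X_A\alpha\|$ over some $\mathcal C\in\mathfrak C_A$, for some $v\in y+\operatorname{span}X_{A^c}$, and the minimum is at most $\|y\|$. As noted in Appendix A, such a minimizer equals $\alpha_S(v)$.

We use the following observation twice:

$$w\in\operatorname{span}X_{A^c}\ \text{ and }\ w\perp L_A\quad\Longrightarrow\quad w\perp\operatorname{span}X_A. \tag{4}$$

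It holds because $\langle w,X_A\alpha\rangle=\langle w,P_{A^c}X_A\alpha\rangle$.

**Lemma B.1.** *The list $\mathcal L_A$ consists exactly of the live supports.*

*Proof.* Any $v\in y+\operatorname{span}X_{A^c}$ can be written as $v'+w$, with $v'\in\mathcal V_A$ and $w$ as in (4). Then $w\perp v'$, so for every $\alpha$,

$$\|v-X_A\alpha\|^2=\|v'-X_A\alpha\|^2+\|w\|^2.$$

Thus every live support has a witness in $\mathcal V_A$.

Now argue by induction up the tree. Let $(v,\mathcal C,\alpha)$ witness that $S$ is live, with $v\in\mathcal V_A$, and let $A'$ be an internal child of $A$. Fix the coordinates of $\alpha$ outside $A'$. Then $\alpha_{A'}$ is optimal over the resulting member of $\mathfrak C_{A'}$ for the response $v-X_{A\setminus A'}\alpha_{A\setminus A'}$, with the same residual. So $S\cap A'$ is live at $A'$. Leaves keep both of their subsets. Hence $S$ is a candidate, and $(v,\mathcal C)$ passes all three tests.

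Conversely, suppose that $S$ is kept because of $(v,\mathcal C)$. A minimizer $\alpha^*$ over the closed set $\mathcal C$ exists, and its squared residual is at most $q_S(v)\le\|y\|^2$. Its support $S^*$ is therefore live, and so is a candidate, with $\alpha_{S^*}(v)=\alpha^*\in\mathcal C$. The third test gives $q_S(v)\le q_{S^*}(v)$. Thus $\alpha_S(v)$ is also a minimizer, and $S$ is live. ∎

### B.2. Proof of Theorem 5.1

At the root, $v=y$. Every constraint contains $0$, so every optimal support is live. This proves correctness.

To bound $|\mathcal L_A|$, let $\alpha$ and $v=y-X_{A^c}b$ witness a live support, and put $\beta=(\alpha,b)$. Since $\|y-X\beta\|\le\|y\|$, we have $\|X\beta\|\le2\|y\|$. Hence $|\beta_j|\,\|X_j\|\le2\kappa\|y\|$ for every $j$.

Let $z$ be the projection of $X_{A^c}b$ onto $L_A$. Then $\|z\|\le2p\kappa\|y\|$. By (4), $\alpha$ also minimizes $\|y-z-X_A\alpha\|$ over $\mathcal C$. As $0\in\mathcal C$, this minimum is at most $\|y-z\|\le3p\kappa\|y\|$.

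The subspace $L_A$ is deterministic, and $\|y\|\le\xi(\|\theta\|+\sigma\sqrt n)$. Apply Lemma A.3 to $X_A$, with $g$ equal to $0$ on $\mathcal C$ and $\infty$ elsewhere, and with $R=3p\kappa(\|\theta\|+\sigma\sqrt n)$. Summing over the constraints gives

$$\mathbb E|\mathcal L_A|^m\le\operatorname{poly}_{r,m}(n,Q,\kappa,\|\theta\|/\sigma)\qquad\text{for every }m.$$

There are $p-1$ internal nodes, and by Fact 4.1 the running time is at most $\operatorname{poly}_r(n,Q,\max_A|\mathcal L_A|)$. ∎

### B.3. Spline bases

Let $G$ have columns $G_j=((x_i-x_j)_+^k)_{i\le n}$ for $k+1\le j\le n-k$. Let $\Pi$ project onto the value vectors of polynomials of degree at most $k$, and set $X=(I-\Pi)G$. Minimizing over the polynomial part of the spline gives

$$\min_P\|y-P-G\beta\|^2=\|y-X\beta\|^2-\|\Pi y\|^2.$$

So choosing design knots is best subset selection for $X$.

**Lemma B.2.** *The columns of $X$ are linearly independent, $\kappa\le C_k\Delta^{-(2k+2)}$, and the tree of prefixes has width at most $k+1$.*

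*Proof.* If $j<l$, then $G_j$ agrees with the polynomial $(x-x_j)^k$ on the support of $G_l$. Hence

$$\langle X_j,X_l\rangle=\big\langle(x-x_j)^k-\Pi G_j,\;G_l\big\rangle.$$

The first argument is a polynomial of degree at most $k$ that depends only on $j$. Every prefix cut therefore has rank at most $k+1$.

For the conditioning, suppose that $\|X\beta\|_\infty\le1$. The vector $X\beta$ lists the values of a spline $s$ with $s^{(k+1)}=k!\sum_j\beta_j\delta_{x_j}$. Each end piece of $s$ is bounded by $1$ at $k+1$ design points. By Lagrange interpolation, $s$ and its derivatives at $x_1$ and $x_n$ are $O_k(\Delta^{-k})$.

Let $\nu=\lceil k/2\rceil$ and $E=\int_{x_1}^{x_n}(s^{(\nu)})^2$. Integration by parts, justified by mollifying $s$, gives

$$k!\sum_j\beta_j\,s(x_j)=(-1)^\nu E+O_k(\Delta^{-2k})\qquad\text{for odd }k,$$

$$k!\sum_j\beta_j\,x_js(x_j)=(-1)^{\nu+1}(\nu+\tfrac12)E+O_k(\Delta^{-2k})\qquad\text{for even }k.$$

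The error terms are the boundary terms. For the second identity, move $\nu$ derivatives onto $xs$ in $\int xs\,s^{(2\nu+1)}$. This leaves $(-1)^\nu\int(xs^{(\nu)}+\nu s^{(\nu-1)})s^{(\nu+1)}$, and one more integration by parts gives the formula.

In both cases, $E\le C_k(n\|\beta\|_\infty+\Delta^{-2k})$.

On each interval $[x_i,x_{i+1}]$, the function $s^{(\nu)}$ is a polynomial of degree at most $k-\nu$. Equivalence of norms and rescaling give $|s^{(k)}|^2\le C_k\Delta^{-2(k-\nu)-1}E$ there. The jumps of $s^{(k)}$ are $k!\beta_j$, so

$$\|\beta\|_\infty^2\le C_k\Delta^{-(k+1)}\big(n\|\beta\|_\infty+\Delta^{-2k}\big).$$

As $n\le2/\Delta$, this yields $\|\beta\|_\infty\le C_k\Delta^{-(2k+1)}$. By homogeneity, $X$ is injective and $\|D_j\|\le C_k\Delta^{-(2k+1)}$. Finally, $\|X_j\|\le\sqrt n$. ∎

### B.4. Proof of Theorem 5.2

Part 1 follows from Theorem 5.1, Lemma B.2 and $\|\theta\|\le\sqrt nB$.

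For part 2, let $k=1$. If $\tau=\omega x_i+(1-\omega)x_{i+1}$ with $\omega\in[0,1]$, then at every design point

$$(x-\tau)_+=\omega(x-x_i)_++(1-\omega)(x-x_{i+1})_+.$$

Hinges with knots outside $(x_1,x_n)$ are affine on the design. So one free knot contributes to $\beta$ a vector that is supported on at most two adjacent coordinates and is either nonnegative or nonpositive. Every such vector arises from one knot.

Let $c(\beta)$ be the least number of such vectors that sum to $\beta$. A *run* is a maximal string of consecutive coordinates with the same nonzero sign. Each positive coordinate must be covered by a nonnegative vector, and each negative coordinate by a nonpositive one. Pairing neighbours within runs attains the resulting lower bound, so

$$c(\beta)=\sum_{\text{runs}}\lceil\text{length}/2\rceil.$$

This count also appears in Debarre et al. (2020). The free-knot problem is thus least squares over $\{c(\beta)\le K\}$, and the pairing recovers the knots. The sublevel sets of $c$ are closed, because zeroing a coordinate cannot increase $c$.

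For a prefix $A$, let $\mathfrak C_A$ consist of the nonempty sets

$$\{\alpha\in\mathbb R^A:c(\alpha,e)\le K\},\qquad e\in\{-1,0,1\},\quad 0\le K\le p+1,$$

where $(\alpha,e)$ denotes concatenation. For a string $w$, let $e'$ be the sign of its first entry if $w$ begins with a run of odd length, and let $e'=0$ otherwise. Then

$$c(\alpha',w)=c(\alpha',e')+c(w)-|e'|.$$

Apply this with $w$ consisting of the last coordinate of $\alpha$ followed by $e$. It verifies the second property of Definition 3.2. We have a constraint system of size at most $3(p+2)$, and Theorem 5.1 applies. ∎

## C. Proof of Theorem 5.3

Assume $t\ge3$, since otherwise there is only one knot set. A linear spline on $[x_1,x_t]$ with design knots and $s(x_t)=\phi$ has the form

$$s(x)=\phi+\sum_{j=2}^t\beta_j(x_j-x)_+.$$

Let $X_{ij}=(x_j-x_i)_+$ for $i<t$ and $2\le j\le t$. This square matrix is triangular and invertible. Each $\beta_j$ is, up to sign, a slope or a difference of two slopes, so $|\beta_j|\le4\|X\beta\|_\infty/\Delta$. Hence $\kappa\le4\sqrt n/\Delta$.

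With $g(\beta)=\lambda\,\#\{j<t:\beta_j\ne0\}$, we have

$$V_t(\phi)=(y_t-\phi)^2+\min_\beta F_{y_{<t}-\phi\mathbf 1}(\beta).$$

Interpolating the data shows that this minimum is at most $\lambda n$ for every $\phi$. Since $\lambda>0$, an optimal knot set has no zero coefficient. It is therefore the support of a minimizer, with the index $t$ removed.

Distinct knot sets give distinct subspaces. Their costs at $\phi=0$ are thus distinct polynomials in $y$, and almost surely take distinct values.

**Localizing $\phi$.** If $x_{t-1}$ is a knot, columns $t-1$ and $t$ span the constant vector. The cost of the knot set, apart from $(y_t-\phi)^2$, then does not depend on $\phi$. Almost surely, at most one such set is ever optimal.

For any other optimal set, $\phi$ is the linear extrapolation of the fitted values at $x_{t-2}$ and $x_{t-1}$. These values are within $\sqrt{\lambda n}$ of the data. If $\phi_0$ is the same extrapolation of $f$, then

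$$|\phi-\phi_0|\le\frac3\Delta\Big(\sqrt{\lambda n}+\max\{|\epsilon_{t-2}|,|\epsilon_{t-1}|\}\Big). \tag{5}$$

**All moments.** Apply Lemma A.3 to the response $y_{<t}-\phi_0\mathbf 1$, with $L=\operatorname{span}\{\mathbf 1\}$ and $R=3n(\sqrt\lambda+\sigma)/\Delta$. This bounds $\mathbb EN_t^m$. The claim on running time follows from Section 4.3.

**The explicit bound.** For $x_i=i/n$, the factor $3/\Delta$ in (5) can be replaced by $3$, and $\kappa\le4n^{3/2}$. The event $\max\{|\epsilon_{t-2}|,|\epsilon_{t-1}|\}>2\sigma\sqrt n$ contributes at most $2^n\cdot4e^{-2n}\le1$ to $\mathbb EN_t$.

Outside this event, (5) places $\phi$ in a deterministic interval $W$ of length $6\sqrt n(\sqrt\lambda+2\sigma)$. Then $N_t\le2+M$, where $M$ is the almost surely finite number of points of $W$ at which two knot sets are optimal.

Divide $W$ into cells of length $h\le\sqrt\lambda$. If a cell contains such a point, then at that point there are minimizers $\beta^0,\beta^1$ and an index $j<t$ with $\beta_j^0=0\ne\beta_j^1$. Zeroing $\beta^1_j$ saves $\lambda$ and adds exactly $(\beta_j^1)^2\|X_j\|^2$ to the squared residual. Hence $|\beta^1_j|\,\|X_j\|\ge\sqrt\lambda$.

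By Lemma A.2, both vectors are $4hn\sqrt\lambda$-optimal at the left endpoint of the cell. Lemma A.1(b), summed over $j$, bounds the probability for each cell by $16n^{7/2}h/\sigma$. Letting $h\to0$, Fatou's lemma gives

$$\mathbb EM\le16n^{7/2}|W|/\sigma=96n^4(2+\sqrt\lambda/\sigma).\qquad∎$$

## D. Proofs for ZOOM

Let $T\subset\mathbb R^n$ be the set of fitted vectors of splines with at most $K$ separated free knots. On the block $I_l=\{i_l+1,\dots,i_{l+1}\}$, such a spline agrees with a polynomial $P_l$. Consecutive pieces satisfy

$$P_l-P_{l-1}\in\mathcal J_{i_l},\qquad \mathcal J_i=\{c(x-\tau)^k:c\in\mathbb R,\ \tau\in[x_i,x_{i+1}]\}.$$

Conversely, any such sequence of pieces defines a feasible spline. Each $P_l$ is a linear function of the fitted values on its block, and each $\mathcal J_i$ is closed. So $T$ is a closed cone, and any nearest point $\hat\theta\in T$ to $y$ satisfies $\|\hat\theta\|\le\|y\|$.

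**Lemma D.1** (Quadratic growth). *Let $\gamma\in(0,1)$. With probability at least $1-\gamma(3n+\|\theta\|^2/\sigma^2)$, there is $\hat\theta\in T$ such that*

$$\|y-u\|^2\ge\|y-\hat\theta\|^2+\gamma\|u-\hat\theta\|^2\qquad\text{for all }u\in T. \tag{6}$$

*Proof.* Let $\pi(z)$ be a Borel choice of nearest point to $z$ in $T$, and put $\Phi(z)=(1-\gamma)z+\gamma\pi(z)$. For $u\in T$, the function $v\mapsto\|v-u\|^2-\|v-\pi(z)\|^2$ is affine. It is nonnegative at $z$ and equals $\|u-\pi(z)\|^2$ at $\pi(z)$. So (6) holds whenever $y$ is in the range of $\Phi$.

Nearest-point maps satisfy $\langle\pi(z)-\pi(z'),z-z'\rangle\ge0$. Hence $\|\Phi(z)-\Phi(z')\|\ge(1-\gamma)\|z-z'\|$. Thus $\Phi$ is a Borel injection that multiplies volumes by at least $(1-\gamma)^n$. With $\varphi$ the density of $y$,

$$\Pr[y\in\Phi(\mathbb R^n)]\ge(1-\gamma)^n\int\varphi(\Phi(z))\,dz=(1-\gamma)^n\,\mathbb E\,\frac{\varphi(\Phi(y))}{\varphi(y)}.$$

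Since $0\in T$, we have $\|\Phi(y)-y\|\le\gamma\|y\|$. Therefore

$$-\log\frac{\varphi(\Phi(y))}{\varphi(y)}\le\frac{\gamma\|\epsilon\|\|y\|+\gamma^2\|y\|^2/2}{\sigma^2}\le\frac{\gamma(\|\epsilon\|^2/2+\|y\|^2)}{\sigma^2}.$$

The last quantity has mean $\gamma(3n/2+\|\theta\|^2/\sigma^2)$. The bounds $e^{-a}\ge1-a$ and $(1-\gamma)^n\ge1-\gamma n$ finish the proof. ∎

**Lemma D.2** ($\texttt{Refine}$). *Suppose that $\|\bar\theta-\hat\theta\|\le\rho\le\|y\|$ for a nearest point $\hat\theta$. From $y,\bar\theta,\rho,\gamma$, one can compute a feasible spline whose fitted vector $\theta'$ satisfies*

$$\|y-\theta'\|^2\le\|y-\hat\theta\|^2+\gamma\rho^2/4,$$

*in $\operatorname{poly}_k(1/\Delta,1/\gamma,\log(\|y\|/\rho))$ operations.*

*Proof.* Put $e=y-\bar\theta$ and $h=\gamma\rho/(100n^2)$. Up to an additive constant, $\|y-u\|^2$ equals

$$\Psi(u)=\|u-\bar\theta\|^2-2\langle e,u\rangle.$$

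Let $\ell_i(P)=\sum_{a>i}e_aP(x_a)$. For a spline with pieces $P_l$ and fitted vector $u$,

$$\langle e,u\rangle=\ell_0(P_0)+\sum_{l\ge1}\ell_{i_l}(P_l-P_{l-1}). \tag{7}$$

Write $|P|$ for the sum of the absolute values of the coefficients of $P$, which bounds $P$ on $[0,1]$. Write $\|\cdot\|_I$ for the Euclidean norm on a block $I$.

**Vertices.** Let $I$ be a block of at least $k+1$ consecutive indices. Every $P$ of degree at most $k$ with $\|P-\bar\theta\|_I\le\rho$ is within $C_k\Delta^{-k}\rho$ of the polynomial that interpolates $\bar\theta$ at the first $k+1$ points of $I$. Take a grid that is an $h$-net of this ball, and keep the grid polynomials $U$ with $\|U-\bar\theta\|_I\le2\rho$. There are at most $(C_kn^2\Delta^{-k}/\gamma)^{k+1}$ of them.

The vertices are the triples $(l,I,U)$ with $0\le l\le\min(K,n)$. Each has weight $\|U-\bar\theta\|_I^2$.

**Edges.** Suppose that $I$ ends at $i$ and $I'$ starts at $i+1$. Join $(l-1,I,U)$ to $(l,I',U')$ if the set

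$$\{J\in\mathcal J_i:|J-(U'-U)|\le2h\} \tag{8}$$

is nonempty. Label the edge with some $J\in\mathcal J_i$ such that $|J-(U'-U)|\le3h$ and $\ell_i(J)$ is at least the maximum of $\ell_i$ over (8), minus $h\rho$. The edge has weight $-2\ell_i(J)$.

The set (8) is described by $O_k(1)$ polynomial inequalities in $(c,\tau)$, so Fact 4.1 tests feasibility in $O_k(1)$ operations. A label is found by bisecting first on the value of $\ell_i$, and then on $c$ and $\tau$. Since $\|e\|\le2\|y\|$ and $|c|\le\operatorname{poly}_k(1/\Delta)\|y\|$, this takes $O_k(\log(\|y\|/(\rho\gamma\Delta)))$ steps.

**Paths.** A path starts at a vertex $(0,I,U)$ with $1\in I$, and ends at a block containing $n$. Its first vertex is labelled by a maximizer $P$ of $\ell_0$ over $|P-U|\le h$, and carries the additional weight $-2\ell_0(P)$. The graph is acyclic and has polynomial size. $\texttt{Refine}$ finds a path of least weight, and returns the spline whose first piece and jumps are the labels on that path.

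**Accuracy.** Round each piece of the optimal spline to its net. This gives a path whose piecewise polynomial vector is within $\sqrt nh\le\rho$ of $\hat\theta$. By (7), its weight is at most

$$\Psi(\hat\theta)+2\sqrt nh\rho+nh^2+2nh\rho\le\Psi(\hat\theta)+5nh\rho.$$

Conversely, let $u$ be the piecewise polynomial vector of any path, and let $\theta'$ be the fitted vector of the spline built from its labels. The $l$th piece of that spline is within $h+3hl\le3nh$ of the $l$th grid polynomial. So $\|\theta'-u\|\le3n^{3/2}h$, while $\|u-\bar\theta\|\le2\sqrt n\rho$. By (7), the weight of the path is exactly $\|u-\bar\theta\|^2-2\langle e,\theta'\rangle$. Hence $\Psi(\theta')$ exceeds that weight by at most

$$12n^2h\rho+9n^3h^2\le13n^2h\rho.$$

For the shortest path, therefore, $\Psi(\theta')\le\Psi(\hat\theta)+18n^2h\rho\le\Psi(\hat\theta)+\gamma\rho^2/4$. ∎

**Proof of Theorem 5.4.** Since $\|\theta\|^2\le nB^2$, Lemma D.1 shows that (6) holds with probability at least $1-\delta$. On this event, the optimal fitted vector is unique.

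The invariant $\|\bar\theta-\hat\theta\|\le\rho$ holds initially. If it holds before a call to $\texttt{Refine}$, then Lemma D.2 and (6) give $\|\theta'-\hat\theta\|\le\rho/2$, so it holds afterwards. After $L$ calls, the distance is at most $2^{-L}\|y\|$. The last call has $\rho=2^{1-L}\|y\|$, so the excess residual sum of squares is at most $4^{-L}\|y\|^2$. Summing the costs in Lemma D.2 gives the running time. ∎
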